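# CONSISTENCY AND MINIMAX RATES FOR SPACINGS ESTIMATES OF NORMAL MIXTURE DENSITIES

Claude

*Autonomous unpublished manuscript*

Roeder's method of spacings fits a normal mean mixture and selects its bandwidth from the maximized log product of spacings. We show that, if the true density is at finite Kullback–Leibler divergence from some normal mean mixture, her goodness-of-fit condition alone is necessary and sufficient for strong $L_1$ consistency. For every other density this equivalence fails. When the true density is a normal mean mixture with compactly supported mixing distribution, we bound the $L_1$ error in terms of the goodness-of-fit statistic, simultaneously for all bandwidths. In the same setting we give a data-based bandwidth for which the squared Hellinger risk has the minimax order $\log n/(n\log\log n)$. The rule uses no knowledge of the variance or of the support.

**1. Introduction.** A normal mean mixture with bandwidth $h>0$ is a density

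$$f(x)=(\phi_h*Q)(x)=\int\phi_h(x-\theta)\,Q(d\theta),\tag{1.1}$$

where $\phi_h$ is the $N(0,h^2)$ density and $Q$ is a probability measure on the line. Let $\mathscr F_h$ be the set of these densities. It is convex, and it grows as $h$ decreases. We wish to estimate a density $f_0$ from independent observations $X_1,\dots,X_n$ by a mixture (1.1), with both $Q$ and $h$ determined by the data. The likelihood cannot determine $h$, since it is unbounded as $h\to0$. Geman and Hwang (1982) therefore let $h$ decrease at a prescribed rate.

Roeder (1992) proposed a data-based choice, built on the maximum spacing principle of Cheng and Amin (1983) and Ranneby (1984). Let $I_k=[X_{(k)},X_{(k+1)}]$, and denote the measure with density $f$ by the corresponding capital letter. Put

$$\operatorname{LPS}(f)=\sigma^{-1}\sum_{k=1}^{n-1}\{\log F(I_k)-\mu_n\},\tag{1.2}$$

with $\sigma^2=\pi^2/6-1$, $\mu_n=-\log(n+1)-\gamma$ and $\gamma$ Euler's constant. Let $\hat f_h$ be any maximizer of LPS over $\mathscr F_h$. One exists, because $Q$ may be confined to $[X_{(1)},X_{(n)}]$. The *profile function* $h\mapsto\operatorname{LPS}(\hat f_h)$ is continuous and nonincreasing. It is positive for small $h$ and tends to $-\infty$ as $h\to\infty$.

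Roeder's main theorem assumes that $f_0=\phi_{h_0}*Q_0$ with $Q_0$ compactly supported. It states that $\|\hat f_{h_n}-f_0\|_1\to0$ a.s. for every bounded, possibly random, sequence $h_n$ such that, almost surely,

$$\text{(i)}\quad h_n(n/\log\log n)^{1/4}\to\infty,\qquad\qquad\text{(ii)}\quad n^{-1}\operatorname{LPS}(\hat f_{h_n})\to0.$$

No rate is given, but she conjectured from simulations that the method converges faster than nonparametric estimators. For other consistency results on maximum spacing estimates, see Ekström (1996) and Shao and Hahn (1999).

Rates have since been studied for other estimators, usually under the loss $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Suppose first that $h_0$ is known. For compactly supported $Q_0$ the minimax risk has order $\log n/(n\log\log n)$. The lower bound is due to Polyanskiy and Wu (2021) and the upper bound to Chen and Wu (2026), who also obtain $\log n/n$ for maximum likelihood with known support. For sub-Gaussian $Q_0$, maximum likelihood attains the minimax order $\log n/n$ [Hundrieser and Manole (2026); see Wang and Li (2026) for higher dimensions].

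For unknown $h_0$ and compactly supported $Q_0$, the best bounds we know of have order $(\log n)^2/n$. Ghosal and van der Vaart (2001) assume that $h_0$ lies in a known compact subinterval of $(0,\infty)$. Kim and Sen (2026), whose work is the closest to our rate result, need only a known lower bound on $h_0$, and they also cover some unbounded mixing distributions. They start from an upper confidence bound for $h_0$ in the manner of Donoho (1988), show that it can oversmooth, and reduce it by a penalized likelihood step.

This article strengthens Roeder's theorem in three ways, which are stated in Section 2. We remove (i), the boundedness of $h_n$ and the mixture assumption, and find exactly the densities for which (ii) is equivalent to consistency. Under her assumption on $f_0$, we turn (ii) into an error bound valid at every bandwidth. Under the same assumption, we show that a small correction to one of her bandwidth rules attains the minimax rate, so that an entirely unknown $h_0$ costs only a constant factor. Section 3 studies the functional (1.2), and Section 4 proves the theorems. Four technical lemmas are in the Appendix.

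**2. Major results.** The condition that governs consistency is

$$\int f_0\log(f_0/g)<\infty\quad\text{for some } g\in\textstyle\bigcup_{h>0}\mathscr F_h.\tag{2.1}$$

Every mixture (1.1) satisfies it, whatever the tails of $Q$. So does every density with $\int f_0\log^+f_0<\infty$ and $\int f_0(x)\log(1+|x|)\,dx<\infty$, as one sees by taking $Q$ to be Cauchy.

THEOREM 2.1. *Let $f_0$ be any density on the line. The following statements hold on a single event of probability 1.*

(a) *If (2.1) holds, then for every sequence $h_n>0$,*

$$n^{-1}\operatorname{LPS}(\hat f_{h_n})\to0\quad\Longleftrightarrow\quad\|\hat f_{h_n}-f_0\|_1\to0.$$

(b) *If (2.1) fails, there is a sequence $h_n$ with $\|\hat f_{h_n}-f_0\|_1\to0$ and $n^{-1}\operatorname{LPS}(\hat f_{h_n})\to-\infty$.*

(c) *In either case, if $nh_n\to\infty$, $f_n\in\mathscr F_{h_n}$ and $\liminf n^{-1}\operatorname{LPS}(f_n)\ge0$, then $\|f_n-f_0\|_1\to0$.*

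The event does not depend on the sequence, so $h_n$ may depend on the data in any way. Parts (a) and (c) each contain Roeder's theorem. Section 4.1 gives a density, necessarily violating (2.1), for which every sequence satisfying (ii) is inconsistent.

For rates we return to Roeder's model. For $A>0$, let $\mathscr M_A$ consist of the densities $\phi_{h_0}*Q_0$ in which $h_0>0$ is arbitrary and $Q_0$ is supported by some interval of length $2Ah_0$. Each density covered by her theorem lies in some $\mathscr M_A$.

THEOREM 2.2. *There are constants $C$ and $n_0$, depending only on $A$, such that for $f_0\in\mathscr M_A$ and $n\ge n_0$, with probability at least $1-Cn^{-2}$,*

$$\|\hat f_h-f_0\|_1^2\le C\left\{\frac{|\operatorname{LPS}(\hat f_h)|}{n}+\Big(\frac{\log n}{n}\Big)^{1/2}\right\}\qquad\text{for all }h>0.$$

Roeder's profile confidence set consists of the $\hat f_h$ with $|\operatorname{LPS}(\hat f_h)|<z\sqrt n$, for a fixed $z$. For $f_0\in\mathscr M_A$, all its members therefore have $L_1$ error $O((\log n/n)^{1/4})$ a.s.

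A suitable bandwidth does much better. Fix $\kappa>2$ and define

$$\bar h_n=\max\{h:\operatorname{LPS}(\hat f_h)=-\kappa(n\log n)^{1/2}\},\qquad \hat h_n=\{1-(\log n)^{-1/3}\}\,\bar h_n.\tag{2.2}$$

The rule $\bar h_n$ is that of Theorem 4.2 in Roeder (1992), who suggested multiplying it by a fixed constant in $(0,1]$. In (2.2) the multiplier tends to 1 slowly.

THEOREM 2.3. *There are positive constants $c$, $C$ and $n_0$, depending only on $A$ and $\kappa$, such that the following hold for $f_0\in\mathscr M_A$ and $n\ge n_0$.*

(a) *For $t\ge C\log n/\log\log n$,*

$$\mathbb P\{nH^2(\hat f_{\hat h_n},f_0)\ge t\}\le Ce^{-ct}+Cn^{-2}.$$

*Moreover,*

$$\mathbb E\,H^2(\hat f_{\hat h_n},f_0)\le C\,\frac{\log n}{n\log\log n}.\tag{2.3}$$

(b) *With probability at least $1-Cn^{-2}$,*

$$c(\log n/n)^{1/2}\le H^2(\hat f_{\bar h_n},f_0)\le C(\log n/n)^{1/2}.$$

Theorem 20 of Polyanskiy and Wu (2021) states that, for $h_0=1$ and $Q_0$ ranging over the distributions on $[-A,A]$, every estimator has maximum $H^2$ risk at least $c_A\log n/(n\log\log n)$ for large $n$. Hence (2.3) is the minimax rate on every $\mathscr M_A$, and one estimator attains it for all $A$.

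Since $\|f-g\|_1\le2H(f,g)$, part (a) also gives an $L_1$ error of $O((\log n/n)^{1/2})$ a.s. This confirms Roeder's conjecture for the corrected rule. Part (b) shows that a correction is necessary. We have made no attempt to obtain constants that are useful at moderate sample sizes.

**3. Behavior of the spacings functional.** Throughout, $c$ and $C$ are positive constants that may change from line to line, and $\phi=\phi_1$. If a maximizer is not chosen measurably, probabilities and expectations of its error are to be read as outer ones. Define

$$D_k=nF_0(I_k),\qquad r_k(f)=\frac{F(I_k)}{F_0(I_k)},\qquad\Lambda_n(f)=\sum_{k=1}^{n-1}\log r_k(f).$$

The functional $\Lambda_n$ is concave, $\Lambda_n(f_0)=0$, and

$$\Lambda_n(f)=\sigma\{\operatorname{LPS}(f)-\operatorname{LPS}(f_0)\}.\tag{3.1}$$

Differentiation along the segment from $\hat f_h$ to $g$ gives

$$\sum_k r_k(g)/r_k(\hat f_h)\le n-1\qquad\text{for all }g\in\mathscr F_h.\tag{3.2}$$

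This is the spacings form of the gradient inequality of Lindsay (1983). The use of convexity to prove consistency in mixture models goes back to Pfanzagl (1988).

3.1. *Arbitrary densities.* Here $f_0$ is any density. We fix a sample sequence with the following properties, which hold with probability 1.

- The bounds of Lemma A.1(a)–(c) hold eventually, for each $b$.
- The conclusion of Lemma A.2 holds.
- The proportion of observations outside $[-T,T]$ converges to its expectation, for each integer $T$.
- If (2.1) holds with $g=\phi_s*Q$, the conclusion of Lemma A.3 holds for each $g_j=\phi_{js}*Q$, $j=1,2,\dots$. That lemma applies because $g\le jg_j$.

By Hölder's inequality and Lemma A.1(b), for large $n$ and all $a_k\ge0$,

$$\frac1n\sum_k a_k^{1/6}\le\Big(\frac1n\sum_ka_kD_k\Big)^{1/6}\Big(\frac1n\sum_kD_k^{-1/5}\Big)^{5/6}\le C\Big(\sum_ka_kF_0(I_k)\Big)^{1/6}.\tag{3.3}$$

The first lemma shows that the ratios $r_k$ recover the distribution of the likelihood ratio as soon as $nh\to\infty$.

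LEMMA 3.1. *Suppose that $f_n\in\mathscr F_{h_n}$ and $nh_n\to\infty$, possibly along a subsequence. For every continuous real function $\Psi$ on $[0,\infty]$,*

$$\frac1n\sum_k\Psi(r_k(f_n))-\int\Psi(f_n/f_0)\,dF_0\to0.$$

PROOF. By uniform approximation and scaling, assume that $\Psi(r)=\psi(r/(1+r))$ with $\psi$ Lipschitz and $|\psi|\le1$. Write $f=f_n$ and $v=f/(f+f_0)$. For an interval $J$, let $v_J=F(J)/\{F(J)+F_0(J)\}$. This is the average of $v$ over $J$ under $F+F_0$.

Fix an integer $b$, and group the $I_k$ into consecutive blocks $J$ of $b$ intervals each, discarding fewer than $b$ intervals. Call a block short if its length is at most $\ell_n=\{\min(h_n,1)/n\}^{1/2}$. For each $T$, the number of other blocks is at most $2T/\ell_n+2\#\{i:|X_i|>T\}$. Since $n\ell_n\to\infty$, their number is $o(n)$.

Let $\sum'$ denote summation over short blocks. Put $\omega_n(g)=\sum'\int_J|g-\bar g_J|$, where $\bar g_J$ is the Lebesgue average over $J$. This functional is subadditive and is bounded by both $2\|g\|_1$ and $\ell_n\|g'\|_1$. Thus $\omega_n(f)\le\ell_n/h_n\to0$, and approximation by smooth functions gives $\omega_n(f_0)\to0$. On $J$,

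$$(v-v_J)(f+f_0)=(1-v_J)(f-\bar f_J)-v_J(f_0-\bar f_{0,J}).$$

Therefore $\sum'\int_J|v-v_J|\,d(F+F_0)\to0$. It follows that

$$\sum{}'\int_J|v-v_J|\,dF_0\to0,\qquad\sum{}'\sum_{I_k\subset J}|v_{I_k}-v_J|F_0(I_k)\to0.$$

By (3.3), the second limit remains true with $1/n$ in place of $F_0(I_k)$. Hence

$$\frac1n\sum_k\psi(v_{I_k})=\sum{}'\frac bn\psi(v_J)+o(1).$$

By Lemma A.1(c), replacing $b/n$ by $F_0(J)$ changes the right side by at most $2b^{-1/2}$, and the short blocks carry $F_0$ mass at least $1-2b^{-1/2}-o(1)$. The first limit now shows that the difference in the lemma is at most $4b^{-1/2}+o(1)$ in absolute value. Let $b\to\infty$. □

Given $f_n\in\mathscr F_{h_n}$, call $R$ a *limit variable* if, along a subsequence, the empirical distribution of $r_1(f_n),\dots,r_{n-1}(f_n)$ converges weakly on $[0,\infty]$ to the law of $R$. By compactness, every subsequence has a further subsequence with a limit variable.

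LEMMA 3.2. *Along a subsequence with limit variable $R$, the following hold.*

(a) $\limsup n^{-1}\Lambda_n(f_n)\le\mathbb E\log R<\infty$.

(b) *If $\|f_n-f_0\|_1\to0$, then $R\equiv1$.*

(c) *If $nh_n\to\infty$, the law of $f_n/f_0$ under $F_0$ converges to that of $R$. Also $\mathbb ER\le1$ and $\|f_n-f_0\|_1\to2\mathbb E(1-R)^+$.*

*Suppose in addition that $f_n=\hat f_{h_n}$.*

(d) *If $h_n\to0$, then $\mathbb E(1/R)\le1$.*

(e) *If $h_n=\beta/n$ for a constant $\beta>0$, then $R\not\equiv1$.*

(f) *If (2.1) holds and $h_n$ is bounded, then $\log R$ is integrable and $n^{-1}\Lambda_n(f_n)\to\mathbb E\log R$.*

PROOF. Write $r_k=r_k(f_n)$. Uniform integrability will refer to a uniformly chosen index $k$.

By (3.3), $n^{-1}\sum r_k^{1/6}\le C$. So the $\log^+r_k$ are uniformly integrable, which gives (a). For (b), take $a_k=|r_k-1|$ in (3.3). Part (c) follows from Lemma 3.1, Fatou's lemma and the identity $\|f-f_0\|_1=2\int(1-f/f_0)^+dF_0$.

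For (d), use $g=\phi_{h_n}*f_0$ in (3.2). These densities tend to $f_0$ in $L_1$. By (b), for any $\varepsilon>0$, all but $o(n)$ of the $r_k(g)$ exceed $1-\varepsilon$. Thus $(1-\varepsilon)\mathbb E\min(1/R,M)\le1$ for all $\varepsilon$ and $M$.

For (e), suppose that $R\equiv1$. Then $r_k\le2$ for all but $o(n)$ indices. Given $b$, one of the cells in Lemma A.2 must eventually contain $b$ intervals $I_k$ to which $f_n$ gives mass at most $12\lambda|I_k|$. Choose $\theta$ in this cell and let $g=\phi_{h_n}(\cdot-\theta)$. On the cell, $g\ge n\phi(1/\beta)/\beta$. The left side of (3.2) is then at least $nb\,\phi(1/\beta)/(12\lambda\beta)$, which is impossible for large $b$.

For (f), choose $j$ so that $g_j\in\mathscr F_{h_n}$ for all $n$. We have

$$\log^-r_k\le\log^-r_k(g_j)+\log^+\{r_k(g_j)/r_k\}.$$

The first term is uniformly integrable by Lemma A.3, and the second by (3.2). Hence the $\log r_k$ are uniformly integrable. □

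3.2. *Normal mixtures.* We now compare $\Lambda_n$ with Hellinger distance. Put

$$L=\log n,\qquad d_n=L/\log L,\qquad\eta=L^{-1/3}.$$

Throughout this subsection $n$ is large and

$$f_0=\phi_s*Q_0,\qquad Q_0([-a,a])=1,\qquad1\le s\le1+2\eta.\tag{3.4}$$

In particular $f_0\in\mathscr F_1$. Constants, and the meaning of "large," depend only on $a$ and, once it has been introduced, on $\delta$.

Let $\tau(x)$ be the smaller of $F_0((-\infty,x])$ and $F_0([x,\infty))$. The usual bounds on Mills' ratio, applied to each component of the mixture, give

$$c(1+|x|)\tau(x)\le f_0(x)\le C(1+|x|)\tau(x).\tag{3.5}$$

Let $J_x^\pm$ be the interval joining $x$ to $x\pm(1+|x|)^{-1}$. Since $|(\log\tau)'|=f_0/\tau$ away from the median, (3.5) implies

$$\inf_{J_x^\pm}\tau\ge c\tau(x),\qquad F_0(J_x^\pm)\ge c\tau(x).\tag{3.6}$$

For $f\in\mathscr F_h$, we have $(\log f)''(x)=h^{-4}\operatorname{Var}(\theta\mid x)-h^{-2}$. Consequently

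$$(\log f)''\ge-h^{-2},\qquad-1\le(\log f_0)''\le a^2.\tag{3.7}$$

Write $\mathscr H_\varepsilon=\{f\in\mathscr F_1:H(f,f_0)\le\varepsilon\}$.

LEMMA 3.3. *Let $f\in\mathscr H_\varepsilon$ and $w=(f/f_0)^{1/2}$. For all $x$ and $0<y\le1$,*

$$w(x)\le C\{1+\varepsilon\tau(x)^{-1/2}\},\qquad f(x)\le C\{f_0(x)+\varepsilon^2(1+|x|)\},$$

$$|w'(x)|\le Cy^{-1}\sup_{|z-x|\le y}w(z).$$

PROOF. By (3.7), $(\log w)''\ge-C$. Choose $J=J_x^+$ or $J_x^-$ according to the sign of $w'(x)$. Then $w\ge cw(x)$ on $J$, so

$$cw(x)F_0(J)^{1/2}\le F(J)^{1/2}\le F_0(J)^{1/2}+\varepsilon.$$

The first bound follows from (3.6), and the second then follows from (3.5). Also $w''\ge-Cw$, so that $w(x\pm y)\ge\pm yw'(x)-Cy^2\sup_{|z-x|\le y}w(z)$. This gives the third bound. □

Fix $\delta>0$. For $1/n\le\varepsilon^2\le1/(4\delta)$, define

$$B=\{x:\tau(x)\ge\delta\varepsilon^2\},\qquad T=a+s\{2\log(1/(\delta\varepsilon^2))\}^{1/2}.\tag{3.8}$$

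Then $B$ is an interval, $F_0(B^c)=2\delta\varepsilon^2$, $B\subset[-T,T]$ and $1\le T\le C\sqrt L$. Inside $B$, sums over spacings can be replaced by integrals.

LEMMA 3.4. *Let $t=n\varepsilon^2$ satisfy $Cd_n\le t\le n/(4\delta)$. With probability at least $1-2e^{-ct}$, for all $f\in\mathscr H_\varepsilon$ and $j=1,2$,*

$$\Big|\sum_{I_k\subset B}\big(\sqrt{r_k(f)}-1\big)^j-n\int_Bv^j\,dF_0\Big|\le\frac t8,\qquad\text{where }v=(f/f_0)^{1/2}-1.$$

PROOF. For $x\in B$, let $q(x)=1$ if $\operatorname{dist}(x,B^c)\ge1$, and let $q(x)=1+|x|$ otherwise. Lemma 3.3 and (3.6) give $|v|\le C$ and $|v'|\le Cq$ on $B$. Also $\int_Bq\le C\sqrt L$.

By the mean value theorem, $\sqrt{r_k(f)}-1$ is a value of $v$ on $I_k$. The sum in the lemma therefore differs from $\sum_i(v^j1_B)(X_i)$ by at most $C\sqrt L\le t/16$. Put

$$\Delta g=\sum_ig(X_i)-n\int g\,dF_0,\qquad Z_j=\sup_{f\in\mathscr H_\varepsilon}|\Delta(v^j1_B)|.$$

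It remains to show that $Z_j\le t/16$ with the stated probability. We first bound the means.

Let $\Delta(x)=\Delta1_{(-\infty,x]}$, so that $\mathbb E\Delta(x)^2\le n\tau(x)$. Write $B=[x_1,x_2]$. Integration by parts and the Cauchy–Schwarz inequality give

$$Z_2\le C|\Delta(x_1)|+C|\Delta(x_2)|+C\varepsilon\Big(\int_B\frac{q(x)^2\Delta(x)^2}{f_0(x)}\,dx\Big)^{1/2}.$$

By (3.5), the integral has mean at most $Cn\int_Bq$. Hence $\mathbb EZ_2\le C\sqrt t\,L^{1/4}\le C\sqrt{td_n}$.

Next let $\|g\|_B^2=\int_Bg^2/f_0$, and note that $\mathbb E\{\Delta(g1_B/f_0)\}^2\le n\|g\|_B^2$. Since $v$ is bounded on $B$, $\|f-f_0\|_B\le C\varepsilon$. Lemma A.4 writes $f-f_0=g+\sum_l\lambda_le_l$ on $B$. Here $g$ lies in a fixed space $V$ of dimension at most $Cd_n$, $|\lambda_l|\le1$, and the $e_l$ are fixed functions with $\sum\|e_l\|_B\le\varepsilon$. In particular $\|g\|_B\le C\varepsilon$. Expanding $g$ in an orthonormal basis of $V$, we obtain

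$$\mathbb E\sup_{f\in\mathscr H_\varepsilon}|\Delta\{(f/f_0-1)1_B\}|\le C\varepsilon(n\dim V)^{1/2}+\varepsilon\sqrt n\le C\sqrt{td_n}.$$

As $2v=(f/f_0-1)-v^2$, we conclude that $\mathbb EZ_1\le C\sqrt{td_n}$.

Finally we use Talagrand's inequality [see Bousquet (2002)]. If $Z=\sup|\Delta g|$ over a separable class with $|g|\le M$ and $\int g^2dF_0\le\varsigma^2$, then

$$\mathbb P(Z\ge2\mathbb EZ+y)\le\exp[-c\min\{y^2/(n\varsigma^2),\,y/M\}].$$

Apply this to $Z_1$ and $Z_2$ with $M=C$, $\varsigma^2=C\varepsilon^2$ and $y=t/32$. When $t/d_n$ exceeds a large constant, $2\mathbb EZ_j\le t/32$. □

The next theorem is the main result of this section. Its second part compares a logarithmic loss with $H^2$ through a bound on the logarithmic derivative, an idea used by Jia, Polyanskiy and Wu (2023).

THEOREM 3.5. *Assume (3.4), and let $t\ge Cd_n$. Each of the following holds with probability at least $1-Ce^{-ct}$, where the constants depend only on $a$.*

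(a) *Every $f\in\mathscr F_1$ with $nH^2(f,f_0)\ge t$ satisfies $\Lambda_n(f)\le-t/2$.*

(b) *If $s=1$ and $t\le cn$, every $f\in\mathscr F_1$ with $nH^2(f,f_0)\le t$ satisfies $\Lambda_n(f)\ge-Ct$.*

PROOF. Put $\varepsilon^2=t/n$, and recall that $2\int v\,dF_0=-H^2(f,f_0)$.

(a) We may assume that $t\le2n$. By concavity of $\Lambda_n$ on the segment from $f_0$ to $f$, it is enough to treat the case $H(f,f_0)=\varepsilon$. Let $\delta\le1/24$ be an absolute constant, to be chosen below. Since $v\ge-1$,

$$2\int_Bv\,dF_0\le-\varepsilon^2+2F_0(B^c)=-(1-4\delta)\varepsilon^2.$$

The inequality $\log r\le2(\sqrt r-1)$ and Lemma 3.4 give

$$\sum_{I_k\subset B}\log r_k(f)\le-(3/4-4\delta)t.\tag{3.9}$$

Let $N=\lceil2\delta t\rceil\le3\delta t$. The number of observations on either side of $B$ is binomial with mean $\delta t$. Outside an event of probability $2e^{-\delta t/3}$, both numbers are at most $N$. Every $k$ with $I_k\not\subset B$ then lies in the fixed set $K$ of the first $N$ and last $N$ indices. Since $2N\le n/2$, Lemma A.1(d) shows that

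$$\sum_{k\in K}(D_k+\log^-D_k)\le C_0\delta t$$

outside an event of probability $e^{-\delta t}$, with $C_0$ absolute. Now

$$\log r_k(f)\le\delta nF(I_k)+\log(1/\delta)+\log^-D_k.$$

Also $f\le2f_0+2(\sqrt f-\sqrt{f_0})^2$, so $\sum_KnF(I_k)\le2\sum_KD_k+2t$. The intervals not contained in $B$ thus contribute at most $\{2+C_0+6\log(1/\delta)\}\delta t$. Add this to (3.9) and choose $\delta$ small.

(b) Let $f\in\mathscr H_\varepsilon$ and $u=\log(f/f_0)$. Since $|(f-f_0)'|\le1$, we have $\|f-f_0\|_\infty^2\le\|f-f_0\|_1\le2\varepsilon$. For small $\varepsilon$ it follows that $f(0)\ge c$ and $|f'(0)|/f(0)\le C$.

The derivative $u'(x)$ is the difference of the posterior means of $\theta$ given $x$ under $f$ and under $f_0$. The first mean is nondecreasing in $x$ and equals $f'(0)/f(0)$ at $0$. The second is bounded by $a$ in absolute value. Therefore

$$u(x)\ge u(y)-C|x-y|\quad\text{whenever }y\text{ lies between }0\text{ and }x.\tag{3.10}$$

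In particular $u\ge-C$ on $[-1,1]$.

This time choose $\delta$ so large that (3.6) gives $F_0(J_x^\pm)>4\varepsilon^2$ for $x\in B$. Then take $t/n$ small enough that $\delta\varepsilon^2\le1/4$ and $0\in B$. For $x\in B$, each $J_x^\pm$ contains a point where $f/f_0\ge1/4$, since otherwise $H(f,f_0)>\varepsilon$. If $|x|>1$, apply (3.10) with such a point on the side of the origin. We obtain $u\ge-C$ on $B$, and a further application of (3.10) gives

$$u(x)\ge-C\{1+\operatorname{dist}(x,B)\}\qquad\text{for all }x.\tag{3.11}$$

For $r\ge c$ we have $\log r\ge2(\sqrt r-1)-C(\sqrt r-1)^2$. Moreover $\int_Bv^2dF_0\le\varepsilon^2$ and

$$2\int_Bv\,dF_0\ge-\varepsilon^2-2\varepsilon F_0(B^c)^{1/2}\ge-C\varepsilon^2.$$

By Lemma 3.4, the intervals contained in $B$ contribute at least $-Ct$ to $\Lambda_n(f)$.

By (3.11), the other intervals contribute at least $-C\sum_iY_i$, where $Y_i=\{1+\operatorname{dist}(X_i,B)\}1\{X_i\notin B\}$. By (3.5), $\mathbb P\{\operatorname{dist}(X_i,B)>y\}\le2\delta\varepsilon^2e^{-cy}$ for $y\ge0$. So $\mathbb Ee^{c'Y_i}\le1+C\varepsilon^2$ for some $c'>0$. Markov's inequality gives $\sum_iY_i\le Ct$ with probability at least $1-e^{-t}$. □

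**4. Proofs of consistency and rates.**

4.1. *Consistency for arbitrary densities.* We work with the sample sequence fixed in Section 3.1. By (3.1) and Lemma A.1(a), LPS may be replaced by $\Lambda_n$ throughout Theorem 2.1.

PROOF OF THEOREM 2.1. We begin with (c). By Lemma 3.2(a) and (c), every limit variable satisfies

$$0\le\mathbb E\log R\le\log\mathbb ER\le0.$$

Hence $R\equiv1$, and Lemma 3.2(c) gives $\|f_n-f_0\|_1\to0$.

For (a), suppose first that $\hat f_{h_n}\to f_0$ in $L_1$. Then $h_n$ is bounded, because $\hat f_h\le1/h$. Lemma 3.2(b) and (f) give $n^{-1}\Lambda_n(\hat f_{h_n})\to0$.

For the converse, fix $\beta>0$ and let $R$ be any limit variable of the sequence $\hat f_{\beta/n}$. By Lemma 3.2(d) and (e),

$$\mathbb E\log R\ge\mathbb E(\log R+1/R-1)>0.$$

Part (f) of that lemma then shows that $\liminf n^{-1}\Lambda_n(\hat f_{\beta/n})>0$. Since the profile function is nonincreasing, $n^{-1}\Lambda_n(\hat f_{h_n})\to0$ forces $h_n>\beta/n$ eventually. Thus $nh_n\to\infty$, and (c) applies.

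For (b), we claim that $n^{-1}\Lambda_n(\hat f_h)\to-\infty$ for each fixed $h$. If not, choose a subsequence on which this quantity is bounded below, a limit variable $R$ exists, and the mixing distributions converge vaguely to a subprobability measure $Q$. Then $\hat f_h\to g=\phi_h*Q$ pointwise. By Lemma 3.2(c), $R$ has the law of $g/f_0$ under $F_0$. By Lemma 3.2(a), $\int f_0\log(g/f_0)>-\infty$. So $Q\ne0$ and $g/Q(\mathbb R)$ satisfies (2.1), a contradiction.

Now choose increasing integers $n_j\ge j^2$ such that $n^{-1}\Lambda_n(\hat f_{1/j})\le-j$ for $n\ge n_j$. Put $h_n=1/j$ for $n_j\le n<n_{j+1}$. Then $n^{-1}\Lambda_n(\hat f_{h_n})\to-\infty$, $h_n\to0$ and $nh_n\to\infty$. By Lemma 3.2(c) and (d), every limit variable has $\mathbb E(R+1/R)\le2$. Hence $R\equiv1$, and $\hat f_{h_n}$ is consistent. □

REMARK. Condition (ii) is not sufficient for every density. Let $f_0$ be the density of $\exp(-U^{-2})$, with $U$ uniform on $(0,1)$. Almost surely, $U_{(2)}\le n^{-3/4}$ eventually, and then $|I_1|\le\exp(-n^{3/2})$. Thus

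$$\sigma\operatorname{LPS}(\hat f_h)\le-n^{3/2}+\log(1/h)+Cn\log n,$$

and (ii) forces $n^2h_n\to0$.

The fitted mixing distribution is carried by the points $\theta$ at which $g=\phi_h(\cdot-\theta)$ gives equality in (3.2). Differentiating in $\theta$ shows that these are zeros of a nontrivial linear combination of the $n$ functions $\phi_h(X_i-\theta)$. There are at most $n-1$ such zeros. So $\hat f_{h_n}$ gives mass tending to 1 to a set of length at most $2n^2h_n$, and $\|\hat f_{h_n}-f_0\|_1\to2$.

4.2. *An error bound at every bandwidth.* The estimators, the rules (2.2) and both losses are unaffected by a change of location and scale. We may therefore take $h_0=1$, so that (3.4) holds with $s=1$ and $a=A$.

PROOF OF THEOREM 2.2. Write $\Lambda(h)=\Lambda_n(\hat f_h)$. By (3.1) and Lemma A.1(a), it suffices to prove that, with probability at least $1-Cn^{-2}$,

$$n\|\hat f_h-f_0\|_1^2\le C\{|\Lambda(h)|+L\}\qquad\text{for all }h>0.\tag{4.1}$$

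Apply Theorem 3.5(a) with $t=2^jCL$, $j=0,1,\dots$. With the required probability, $nH^2(f,f_0)\le4|\Lambda_n(f)|+CL$ for all $f\in\mathscr F_1$. This proves (4.1) for $h\ge1$.

Now let $h<1$ and $r_k=r_k(\hat f_h)$. Taking $g=f_0$ in (3.2), we get

$$\Lambda(h)\ge\sum_k(\log r_k+1/r_k-1)\ge c\sum_k\min\{1,(r_k-1)^2\}.\tag{4.2}$$

We shall prove, simultaneously for all $h<1$, the two inequalities

$$n\|\hat f_h-f_0\|_1^2\le C\{\Lambda(h)+\min(1/h,n)\},\tag{4.3}$$

$$\min(1/h,n)\le C\{\Lambda(h)+L\}.\tag{4.4}$$

Together they give (4.1).

Inequality (4.3) is trivial for $h<1/n$, so assume that $nh\ge1$. By (3.7), $u=\log(\hat f_h/f_0)$ has $u''\ge-M^2$, where $M=(1+a)/h$. On any interval of length $1/M$ we can thus write $u=u_1-u_2$, with $u_1$ convex, $u_2$ increasing and $0\le u_2\le1/2$. The identity

$$\min(e^u,1)=\min\{1,\ e^{-u_2}\min(e^{u_1},e^{1/2})\}$$

shows that $\min(e^u,1)$ has variation at most an absolute constant on that interval.

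Put $y=(nh)^{1/4}$ and $\psi=(1-e^u)^+1_{[-y,y]}$. The oscillations $o_k\le1$ of $\psi$ on the $I_k$ then satisfy $\sum o_k\le Cy/h$. On $I_k$ we have $\psi\le(1-r_k)^++o_k$. With $D_0$ and $D_n$ as in Lemma A.1,

$$\tfrac12\|\hat f_h-f_0\|_1\le F_0\{|x|>y\}+\frac{D_0+D_n}n+\frac1n\sum_kD_k\{(1-r_k)^++o_k\}.$$

On the event of Lemma A.1(b), Hölder's inequality and (4.2) bound the right side by

$$C\{y^{-2}+n^{-2/3}+(\Lambda(h)/n)^{1/2}+(y/(nh))^{2/3}\}\le C\{(\Lambda(h)/n)^{1/2}+(nh)^{-1/2}\}.$$

This proves (4.3).

Since $\Lambda(h)$ is nonincreasing, (4.4) follows if $\Lambda(h)\ge c/h$ for all powers of 2 in $[C_1/n,1/(C_1L)]$, where $C_1$ is a large constant. Fix such an $h$. For $|\theta|\le1$, let

$$\rho_\theta(x)=\phi_h(x-\theta)/f_0(x),\qquad U_\theta=\sum_i\{\rho_\theta(X_i)-1\}.$$

Since $1/f_0(x)\le Ce^{(x-\theta)^2}$, we have $\rho_\theta(x)\le C\phi_{2h}(x-\theta)$. In particular $\int_{-1}^1\rho_\theta(x)\,d\theta\le C$ for all $x$. By (3.7), $\rho_\theta$ is log-concave, so its total variation is at most $C/h$.

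Let $\rho_{\theta,k}=r_k(\phi_h(\cdot-\theta))$, which is the $F_0$ average of $\rho_\theta$ over $I_k$. By the variation bound and (3.2),

$$U_\theta\le C/h+\sum_k\rho_{\theta,k}-n\le C/h+\sum_k\rho_{\theta,k}(1-1/r_k)^+.$$

Integrate over $\theta$, and use the Cauchy–Schwarz inequality and (4.2). This gives

$$W:=\int_{-1}^1U_\theta^+\,d\theta\le C/h+C\{n\Lambda(h)\}^{1/2}.\tag{4.5}$$

On the other hand, $\mathbb EU_\theta=0$, $\mathbb EU_\theta^2\ge cn/h$ and $\mathbb EU_\theta^4\le C(n/h^3+n^2/h^2)\le C(n/h)^2$. Hence

$$2\mathbb EU_\theta^+=\mathbb E|U_\theta|\ge(\mathbb EU_\theta^2)^{3/2}(\mathbb EU_\theta^4)^{-1/2}\ge c(n/h)^{1/2}.$$

Changing one observation changes $W$ by at most $C$. By the bounded differences inequality (A.1), $W\ge c(n/h)^{1/2}-C(nL)^{1/2}$ with probability at least $1-n^{-3}$. Both $1/h$ and $(nL)^{1/2}$ are at most $C_1^{-1/2}(n/h)^{1/2}$. For large $C_1$, (4.5) therefore yields $\Lambda(h)\ge c/h$. A union bound over the $O(L)$ values of $h$ completes the proof. □

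4.3. *Selecting $h$ from the profile function.* The bandwidth $\bar h_n$ exceeds $h_0$, but only by a relative amount $O(L^{-1/2})$. The correction in (2.2) is large enough to remove this excess and small enough for Theorem 3.5 to apply.

PROOF OF THEOREM 2.3. Normalize as in Section 4.2. On the event of Lemma A.1(a),

$$-(\kappa+2)\sigma\sqrt{nL}\le\Lambda_n(\hat f_{\bar h_n})\le-(\kappa-2)\sigma\sqrt{nL}.\tag{4.6}$$

For $h\le1$ we have $f_0\in\mathscr F_h$ and $\Lambda_n(\hat f_h)\ge0$. Hence $\bar h_n>1$ and $\hat f_{\bar h_n}\in\mathscr F_1$.

Theorem 3.5(a) with $t=3(\kappa+2)\sigma\sqrt{nL}$, together with (4.6), gives the upper bound in (b). Theorem 3.5(b), with $t$ a sufficiently small multiple of $\sqrt{nL}$, gives the lower bound. The exceptional probability is at most $Cn^{-2}$. This proves (b).

Remain on the same event. Let $\bar\Phi$ be the standard normal upper tail, and let $y=\sqrt L/2$. Every $f\in\mathscr F_h$ has $F\{|x|>y\}\ge2\bar\Phi(y/h)$, whereas $F_0\{|x|>y\}\le2\bar\Phi(y-a)$. For large $n$, $\bar\Phi(y-a)\ge n^{-1/4}$. Using $f\le2f_0+2(\sqrt f-\sqrt{f_0})^2$ and (b), we find

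$$\bar\Phi(y/\bar h_n)\le2\bar\Phi(y-a)+C(L/n)^{1/2}\le3\bar\Phi(y-a)<\bar\Phi(y-a-1).$$

Therefore $1<\bar h_n\le1+CL^{-1/2}$. Since $\eta=L^{-1/3}$, for large $n$ we have, in the original units,

$$(1-\eta)h_0\le\hat h_n\le h_0.$$

Rescale once more, so that $(1-\eta)h_0=1$. Then (3.4) holds with $a=2A$. The last display gives $\hat f_{\hat h_n}\in\mathscr F_1$ and $\Lambda_n(\hat f_{\hat h_n})\ge0$. The tail bound in (a) now follows from Theorem 3.5(a). Integrating it over $t\le2n$ gives (2.3). □

## APPENDIX

The first three lemmas concern spacings from an arbitrary density. The fourth is the approximation result used in Lemma 3.4. We use the inequality of McDiarmid (1989): if changing one observation changes $W$ by at most $M$, then

$$\mathbb P(W\le\mathbb EW-y)\le\exp\{-2y^2/(nM^2)\}.\tag{A.1}$$

LEMMA A.1. *Let $D_0=nF_0((-\infty,X_{(1)}])$ and $D_n=nF_0([X_{(n)},\infty))$. Below, $C$ is absolute and $C_b$ depends only on $b$.*

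(a) *With probability at least $1-Cn^{-2}$, $|\operatorname{LPS}(f_0)|\le2(n\log n)^{1/2}$.*

(b) *With probability at least $1-Cn^{-2}$, $\sum_{k=0}^n(D_k^3+D_k^{-1/5})\le Cn$.*

(c) *With probability at least $1-C_bn^{-2}$, the consecutive blocks $J$ of $b$ intervals satisfy $\sum_J|F_0(J)-b/n|\le2b^{-1/2}$.*

(d) *If $K$ is a fixed set of at most $n/2$ indices, then $\mathbb E\exp\{\frac14\sum_K(D_k+\log^-D_k)\}\le C^{|K|}$.*

PROOF. The vector $(D_k/n)_{k=0}^n$ is uniform on the simplex. The Dirichlet integral gives

$$\mathbb Ee^{\lambda\sigma\operatorname{LPS}(f_0)}=e^{-(n-1)\lambda\mu_n}\frac{\Gamma(1+\lambda)^{n-1}\Gamma(n+1)}{\Gamma(n+1+(n-1)\lambda)}.$$

For $|\lambda|\le1/2$, Taylor expansion shows that the logarithm of this expression is $n\sigma^2\lambda^2/2+O(|\lambda|+n|\lambda|^3)$. Markov's inequality with $\lambda=\pm2\sigma^{-1}(\log n/n)^{1/2}$ proves (a).

Next, $(D_k)$ has the law of $(nY_k/\sum_0^nY_i)$, where the $Y_i$ are independent standard exponentials. An average of $n$ i.i.d. variables with finite fourth moment deviates from its mean by a fixed amount with probability $O(n^{-2})$. Applying this to $Y_k$, $Y_k^3$ and $Y_k^{-1/5}$ proves (b).

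In the same representation, the sum in (c) is at most $n^{-1}\sum_J|Y_J-b|+|1-n^{-1}\sum_0^nY_i|$, where $Y_J$ is the sum over a block. Since $\mathbb E|Y_J-b|\le\sqrt b$, the same deviation bound proves (c).

For (d), let $q=|K|$. The joint density of $(D_k)_{k\in K}$ is

$$\frac{n!}{(n-q)!\,n^q}\Big(1-\frac1n\sum z_k\Big)_+^{n-q}\le\exp\Big(-\frac12\sum z_k\Big).$$

Integration gives the result. □

LEMMA A.2. *There is a $\lambda>0$, depending only on $f_0$, with the following property. For each integer $b\ge1$ there is a $c_b>0$ such that, almost surely for all large $n$, at least $c_bn$ of the cells $[j/n,(j+1)/n)$ each contain $b$ intervals $I_k$ with $F_0(I_k)\le6\lambda|I_k|$.*

PROOF. Choose $\lambda$ so that $\{\lambda<f_0<2\lambda\}$ has positive Lebesgue measure. Divide each cell into $2b+1$ equal parts. Call the cell regular if the average of $f_0$ on every part lies in $(\lambda,2\lambda)$. By Lebesgue's differentiation theorem and Fatou's lemma, at least $cn$ cells are regular for large $n$.

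Call a regular cell crowded if each odd-numbered part contains exactly one observation and the other parts contain none. This has probability at least

$$n(n-1)\cdots(n-b)\Big\{\frac{\lambda}{n(2b+1)}\Big\}^{b+1}\Big(1-\frac{2\lambda}n\Big)^n,$$

which has a positive limit. Moving one observation changes the number of crowded cells by at most 2. By (A.1) and the Borel–Cantelli lemma, that number is eventually at least $c_bn$.

A crowded cell contains $b$ intervals $I_k$. Each of them contains one part and is contained in three, so $F_0(I_k)\le6\lambda|I_k|$. □

The next lemma uses a maximal function, in the spirit of Chung (1961), and the covering argument of the Hardy–Littlewood theorem.

LEMMA A.3. *If $g$ is a positive density with $\int f_0\log(f_0/g)<\infty$, then almost surely*

$$\lim_{M\to\infty}\limsup_n\frac1n\sum_k\{\log^-r_k(g)-M\}^+=0.$$

PROOF. Let $W(x)$ be the supremum of $\log^+\{F_0(J)/G(J)\}$ over open intervals $J$ containing $x$. For $y>0$ put $A_y=\{f_0>e^yg\}$. If $F_0(J)>2e^yG(J)$, then $F_0(J\setminus A_y)\le e^yG(J)<F_0(J)/2$, so $F_0(J)\le2F_0(J\cap A_y)$.

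Every compact subset of the open set $\{W>y+\log2\}$ is covered by finitely many such intervals, with no point lying in more than two of them. Therefore

$$F_0\{W>y+\log2\}\le4F_0(A_y).$$

Integration over $y$ gives $\int W\,dF_0\le\log2+4\int\log^+(f_0/g)\,dF_0<\infty$.

Since $F_0$ and $G$ have no atoms, $\log^-r_k(g)\le W(X_{(k)})$. Apply the strong law to the variables $\{W(X_i)-M\}^+$, for integer $M$. □

Moment and polynomial approximations are standard tools for normal mixtures; see Ghosal and van der Vaart (2001) and Chen and Wu (2026). In the last lemma the fitted mixing distribution has unrestricted support, so its central and distant parts need different expansions.

LEMMA A.4. *Assume (3.4), fix $\delta>0$, and let $1/n\le\varepsilon^2\le1/(4\delta)$. Let $B$ be as in (3.8) and $\|g\|_B^2=\int_Bg^2/f_0$. For $n\ge n_0(a,\delta)$ there are a linear space $V$ of dimension at most $Cd_n$ and functions $e_l$ with $\sum\|e_l\|_B\le\varepsilon$ such that every $f\in\mathscr H_\varepsilon$ satisfies*

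$$f-f_0=g+\sum_l\lambda_le_l\quad\text{on }B,\qquad\text{for some }g\in V\text{ and }|\lambda_l|\le1.$$

*The series converges pointwise and in $\|\cdot\|_B$.*

PROOF. Let $S$ denote a factor $\exp(CL^{2/3})$, where $C=C(a,\delta)$ may change at each occurrence. Let $T$ be as in (3.8), and put $T_1=(T^2+L^{2/3})^{1/2}$ and $\|g\|^2=\int g^2/\phi$.

*Step 1: Preliminary bounds.* From (3.4),

$$|\log\{f_0(x)/\phi(x)\}|\le C(1+|x|+\eta x^2).$$

Also $T^2/2=\log(1/\varepsilon^2)+O(L^{2/3})$. Consequently

$$S^{-1}\le f_0/\phi\le S\ \text{ on }[-T_1,T_1],\qquad S^{-1}\varepsilon^2\le\phi(T_1)\le\phi(T)\le S\varepsilon^2.$$

Using $\phi(T+y)\le\phi(T)e^{-y^2/2}$ for $y\ge0$, we also obtain $\|f_01_{\{|x|>T\}}\|\le S\varepsilon$.

Let $f=\phi*Q\in\mathscr H_\varepsilon$. By Lemma 3.3, $f\le S\phi$ on $[-T_1,T_1]$. Hence

$$\|(f-f_0)1_{[-T,T]}\|\le S\varepsilon,\qquad f(x)/\sqrt{\phi(x)}\le S\varepsilon\quad\text{for }T\le|x|\le T_1.\tag{A.2}$$

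*Step 2: Truncation.* Let $Q_1$ be the restriction of $Q$ to $[-T/2,T/2]$, and put $f_1=\phi*Q_1$. We use the identity

$$\frac{\phi(x-\theta)}{\sqrt{\phi(x)}}=(2\pi)^{-1/4}\exp\Big\{\frac{\theta^2}2-\frac{(x-2\theta)^2}4\Big\}.\tag{A.3}$$

For $|\theta|>T/2$ this function of $x$ is monotone on $[-T,T]$. By (A.2),

$$0\le\frac{f-f_1}{\sqrt\phi}\le\frac{f(T)+f(-T)}{\sqrt{\phi(T)}}\le S\varepsilon\quad\text{on }[-T,T].\tag{A.4}$$

For $|x|\ge T$, (A.2) and (A.3) give $f_1(x)/\sqrt{\phi(x)}\le S\varepsilon\exp\{-(|x|-T)^2/4\}$. Together with Step 1, these bounds show that

$$\|f_1-f_0\|\le S\varepsilon.\tag{A.5}$$

*Step 3: Moments.* Let $\psi_j=(-1)^j\phi^{(j)}/\sqrt{j!}$. These functions are orthonormal for $\|\cdot\|$, and

$$\phi(x-\theta)=\sum_{j\ge0}\theta^j\psi_j(x)/\sqrt{j!},$$

uniformly on compact sets. The $j$th coefficient of $f_1$ is $\int\theta^jdQ_1/\sqrt{j!}$.

The $j$th coefficient of $f_0$ is likewise the $j$th moment of $Q_0*N(0,s^2-1)$, divided by $\sqrt{j!}$. Let $m$ be the least even integer with $m\ge7d_n$. Since $s^2-1\le8\eta$ and $j!\ge(j/e)^j$, for $j\ge m$ this coefficient is at most

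$$\{\sqrt e\,(aj^{-1/2}+\sqrt{8\eta})\}^j\le L^{-j/7}\le1/n\le\varepsilon$$

in absolute value. By (A.5),

$$\int\theta^j\,dQ_1\le S\varepsilon\sqrt{j!}\qquad\text{for all even }j\ge m.\tag{A.6}$$

*Step 4: The central part.* Let $Q_2$ be the restriction of $Q_1$ to $\{\theta^2<m\}$, and put $f_2=\phi*Q_2$. Apply (A.6) with exponent $m$. For $j\ge4m$, the $j$th coefficient of $f_2$ is then at most

$$S\varepsilon\,(m^{j-m}m!/j!)^{1/2}\le S\varepsilon\,2^{-j/4}\tag{A.7}$$

in absolute value.

*Step 5: The distant part.* If $j\ge2$ is even and $j\le\theta^2<j+2$, Stirling's formula gives $e^{\theta^2/2}\le Cj^{1/4}\theta^j/\sqrt{j!}$. Applying (A.6) to the even $j$ between $m$ and $T^2/4$ and summing, we get

$$\int e^{\theta^2/2}\,d(Q_1-Q_2)\le S\varepsilon.$$

Put $\zeta=(f-f_2)/\sqrt\phi$. By the last display and (A.2)–(A.4), $0\le\zeta\le S\varepsilon$ on $[-T_1,T_1]$. By (A.3), $\zeta$ is entire and $|\zeta(x+iy)|\le\zeta(x)e^{y^2/4}$. Thus $|\zeta|\le S\varepsilon$ inside the ellipse with foci $\pm T$ and semiaxes $T_1$ and $L^{1/3}$.

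We now use Bernstein's theorem [Trefethen (2013), Theorem 8.1]. If a function is analytic and bounded by $M$ inside the ellipse with foci $\pm1$ and semiaxis sum $\rho$, then its coefficient on the Chebyshev polynomial $\mathsf T_j$ is at most $2M\rho^{-j}$ in absolute value. Hence, on $[-T,T]$,

$$f(x)-f_2(x)=\sum_{j\ge0}\alpha_j\mathsf T_j(x/T)\sqrt{\phi(x)},\qquad|\alpha_j|\le S\varepsilon\rho^{-j},\tag{A.8}$$

where $\rho=(T_1+L^{1/3})/T\ge1+cL^{-1/6}$.

*Step 6: Conclusion.* Let $V$ be spanned by $f_0$ and by the functions $\psi_j$ and $\mathsf T_j(\cdot/T)\sqrt\phi$ with $j<4m$. Let the $e_l$ be the functions of these two kinds with $j\ge4m$, multiplied by the bounds in (A.7) and (A.8), respectively. By Step 1, $\|\psi_j\|_B\le S$ and $\|\mathsf T_j(\cdot/T)\sqrt\phi\|_B\le S$. Therefore

$$\sum_l\|e_l\|_B\le S\varepsilon(2^{-m}+\rho^{-4m})\le\varepsilon\exp\{CL^{2/3}-cL^{5/6}/\log L\}\le\varepsilon$$

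for large $n$. □
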